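# A Short Regret Analysis of Kolmogorov–Smirnov Test-Based Thompson Sampling for Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret theorem of Ghatak, Mohanty and Rahman for `TS-KS`, a Thompson Sampling (TS) algorithm that is reset by a Kolmogorov–Smirnov (KS) test. The theorem asserts an upper bound on the regret under Poisson change points and concludes that the regret is sub-linear. It cannot be proved at full strength, because that conclusion is false: the regret is almost surely linear. For the upper bound we give a three-line proof, valid with probability one on exactly the parameter range where the bound is true. We then replace the false conclusion. If changes arrive at rate $\lambda$ and move both arms, a suitably tuned `TS-KS` has expected regret $O((1+\lambda T)\ln^4(1/\lambda))$ at horizon $T$. No policy can guarantee less than order $\lambda T$.

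**Impact Statement.** A bandit algorithm facing changes at a fixed rate must in general accept a positive average regret. Our results identify which part of the published guarantee for `TS-KS` can be relied upon. They also show how its windows should scale for the average regret to vanish as changes become rare.

**Index Terms.** Multi-armed bandits, Thompson sampling, change detection, log-concavity.

## I. Introduction

In a non-stationary multi-armed bandit, a player chooses repeatedly among arms whose reward distributions change at unknown times. Old observations can then mislead the player. The `TS-KS` algorithm of Ghatak, Mohanty and Rahman [1] compares two consecutive windows of rewards with a KS test and resets its posteriors when they disagree.

The algorithm has a warm-up length $T_N$ and a test window $n_T$. Write $M=T_N+n_T$ and

$$
G(T)=\ln(T_N)\,\lambda_A T\,\frac{\Gamma(T/M,\lambda_A T)}{\Gamma(T/M)},
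$$

where $\lambda_A$ is a change-rate parameter and $\Gamma(\cdot,\cdot)$ is the upper incomplete Gamma function. Theorem 1 of [1] states that, with probability $p_{tot}=(1-p_{loc})(1-p_{change})(1-\mathcal P_M)$,

$$
\mathbb E[\mathcal R(T)]\le O(G(T)), \tag{1}
$$

and hence that

$$
\lim_{T\to\infty}\mathbb E[\mathcal R(T)]/T=0. \tag{2}
$$

Here $p_{loc}$, $p_{change}$ and $\mathcal P_M$ are error tolerances. The rate is restricted in [1, Lemma 5] by

$$
\lambda_A M\le \ln\frac{1}{1-p_{change}}. \tag{3}
$$

**Related Work:** For its proof, [1] refers to Ghatak's analysis of a mean-based detector [2], which is the only earlier argument we know of. It combines estimation and detection lemmas, an approximation of play counts by their means, the stationary TS bound of Agrawal and Goyal [3], and a truncated Poisson sum. The step from (1) to (2) is asserted there without calculation.

For other actively adaptive policies, Liu *et al.* [4] and Cao *et al.* [5] bound the regret through its stationary, false-alarm and detection-delay parts, and Huang *et al.* [6] make this approach modular. We borrow that decomposition in Theorem 2. Closest to Theorem 2 are the works of Mukherjee and Maillard [7] and Komiyama *et al.* [8]. They show, for different algorithms, that forced exploration can be dropped when all arms change together. Geometric change points are studied by Gerogiannis *et al.* [9]. That persistent change forces positive average regret is also known; see Min and Russo [10].

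Our contributions are as follows.

- We prove (1) in three lines when $\lambda_A M\le1$, and show that it is false otherwise. Under (3), the proof covers every $p_{tot}\ge1/e$.
- We show that (2) is false, even after conditioning on an event of probability $p_{tot}$.
- We prove a substitute for (2) in which each change costs polylogarithmic regret. This is a separate and longer argument. It needs no minimum spacing between changes and no approximation of play counts.

No lemma of [1] or [2] is used.

## II. The Two-Armed Setting with Poisson Changes

Let $\Pi$ be a Poisson counting process of rate $\lambda>0$, and fix mean vectors $\mu^{(0)},\mu^{(1)},\ldots$ in $[\mu_{\min},\mu_{\max}]^2$ with

$$
|\mu_1^{(l)}-\mu_2^{(l)}|\ge\Delta_\mu>0 .
$$

Random mean vectors, independent of the other randomness, are covered by conditioning. In round $t=1,2,\ldots$ the means are $\mu(t)=\mu^{(\Pi(t-1))}$. Playing arm $j$ returns $\mu_j(t)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

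Both $\lambda_C$ and $\lambda_A$ appear as rates in [1]. Our $\lambda$ is their $\lambda_C$, and Theorem 1 holds for any $\lambda_A>0$, equal to $\lambda$ or not.

**Regret:** If $a(t)$ is the arm played in round $t$, then

$$
\mathcal R(T)=\sum_{t=1}^T\Big(\max_j\mu_j(t)-\mu_{a(t)}(t)\Big).
$$

A sub-optimal play costs between $\Delta_\mu$ and $D=\mu_{\max}-\mu_{\min}$.

## III. The `TS-KS` Framework

The parameters are positive integers $N$, $n_T$ and $T_N\ge2$, a threshold $t_{ref}\in(0,1)$, and $\epsilon_b\in(0,1/2)$. With $Q$ the Gaussian tail function, put $L=\mu_{\min}-\sigma Q^{-1}(\epsilon_b)$ and $U=\mu_{\max}+\sigma Q^{-1}(\epsilon_b)$. Each arm has a reward record and parameters $(\alpha_j,\beta_j)$, initially $(1,1)$. A round proceeds as follows.

1. Draw independent $\theta_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$ and play the arm with the larger draw.
2. Append the reward $r$ to that arm's record.
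3. Run a Bernoulli trial with success probability $\tilde r=(r-L)/(U-L)$, clipped to $[0,1]$. Add one to the arm's $\alpha$ on success and to its $\beta$ on failure.

**Change Detection:** The *leader* is the arm with the larger posterior mean $\alpha_j/(\alpha_j+\beta_j)$, with ties going to arm 1. Once $M$ rounds have passed since the start or the last reset, every round ends with a test of the leader, provided its record has at least $N+n_T$ entries.

The last $n_T$ entries form the *test window*, and the preceding $N$ form the *estimate window*. If their empirical distribution functions (ECDFs) are more than $t_{ref}$ apart in supremum norm, both posteriors are reset to $\mathrm{Beta}(1,1)$. As in [1, Algorithm 1], the records are kept. The scale factor in [1, Algorithm 2] is absorbed into $t_{ref}$.

## IV. Theoretical Bounds

The original bound needs only one outside fact.

**Lemma 1** (Grünbaum's inequality; see [11, Sec. 5]). *If a real random variable $X$ has a log-concave density, then $\mathbb P(X\ge\mathbb EX)\ge1/e$.*

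Beta densities with both parameters at least one are log-concave, and convolution preserves log-concavity [11]. Applying Lemma 1 to the leader's draw minus the other draw gives

$$
\mathbb P(\text{the leader is played}\mid\text{past})\ge1/e. \tag{4}
$$

We use this to show that resets never stop, whether or not the environment changes.

**Lemma 2.** *There is $c>0$, independent of $\lambda$ and $\lambda_A$, such that for every trajectory of the means and every $T\ge M+N+n_T+1$,*

$$
\mathbb P(\mathcal R(T)<cT)\le e^{-cT}.
$$

*Proof.* Let $W=N+n_T$ and consider a block of $B=M+W+1$ rounds, conditioned on its past. Call one of its rounds $M+1,\ldots,M+W$ *favourable* if:

- the leader is played and the trial succeeds; and
- $\tilde r\in(1/3,2/3)$ for the first $N$ of these rounds, or $\tilde r\in(2/3,1)$ for the last $n_T$.

The rewards are Gaussian with bounded means, so each interval has probability at least some $q_0>0$. By (4), all $W$ rounds are favourable with probability at least $(q_0/(3e))^W$.

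In that case a reset occurs by round $M+W$. Indeed, suppose none occurs earlier. Each success raises the leader's posterior mean, so the same arm leads throughout these $W$ rounds. Its two windows then lie in disjoint intervals, and their ECDFs are at distance $1>t_{ref}$.

The play after the block's first reset is sub-optimal with probability $1/2$. Thus each block contains a sub-optimal play with conditional probability at least $h=\frac12(q_0/(3e))^W$. The number of such blocks dominates a $\mathrm{Bin}(k,h)$ variable, where $k=\lfloor T/B\rfloor\ge T/(2B)$. By Chernoff's bound it is less than $kh/2$ with probability at most $e^{-kh/8}$. Take $c=\min(1,\Delta_\mu)\,h/(16B)$. ∎

**Theorem 1.** *Fix the parameters of the model and of `TS-KS`.*

*(a) If $\lambda_A M\le1$, then (1) holds with probability one. More precisely, on every sample path,*

$$
\mathcal R(T)\le\frac{eD}{\lambda_A\ln T_N}\,G(T)\qquad\text{for all }T\ge M.
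$$

*(b) Statement (2) is false. Almost surely $\liminf_T\mathcal R(T)/T\ge c$. Moreover, for any events $E_T$ with $\mathbb P(E_T)\ge p>0$, we have $\mathbb E[\mathcal R(T)\mid E_T]\ge cT/2$ for all large $T$.*

*(c) If $\lambda_A M>1$, then (1) is false, with or without such conditioning.*

*Proof.* (a) The Gamma ratio in $G(T)$ equals $\mathbb P(X\ge\lambda_AT)$ for $X\sim\mathrm{Gamma}(T/M,1)$. For $T\ge M$, this variable has a log-concave density and mean $T/M\ge\lambda_AT$, so the ratio is at least $1/e$ by Lemma 1. Now use $\mathcal R(T)\le DT$.

(b) The first claim follows from Lemma 2 and the Borel–Cantelli lemma. Lemma 2 also gives $\mathbb E[\mathcal R(T)\mid E_T]\ge cT(1-e^{-cT}/p)$.

(c) Since $X$ has variance $T/M$, Chebyshev's inequality bounds the ratio by $1/[MT(\lambda_A-1/M)^2]$. Hence $G$ is bounded, while the regret grows linearly by (b). ∎

Condition (3) gives $\lambda_AM\le\ln(1/p_{tot})$, so (a) applies whenever $p_{tot}\ge1/e$. The proof also locates the error in passing from (1) to (2): in this range the Gamma ratio does not tend to zero.

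Part (a) holds for every policy, and its constant depends on $\lambda_A$. A reading of (1) with a constant independent of $\lambda_A$ would be stronger, but it is false. Since $G(T)\le\ln(T_N)\lambda_AT$, part (b) forces any valid constant to be at least $c/(2\lambda_A\ln T_N)$.

**A Substitute for Sub-linearity:** By Lemma 2, the average regret can vanish as $\lambda\to0$ only if the tuning depends on $\lambda$. For the rest of this section, let $\lambda\le1/2$ and assume that every arrival moves both arms:

$$
|\mu_j^{(l+1)}-\mu_j^{(l)}|\ge\Delta_{\min}>0\qquad\text{for all }j,l. \tag{5}
$$

At the midpoint of an arm's old and new means, its old and new distribution functions then differ by at least $d=\operatorname{erf}\big(\Delta_{\min}/(2\sqrt2\sigma)\big)$. Choose

$$
t_{ref}=d/20,\qquad N=n_T=n\ge A\ln(1/\lambda). \tag{6}
$$

The constants $A$ and $C$ depend only on $\sigma,\mu_{\min},\mu_{\max},\epsilon_b,\Delta_\mu,\Delta_{\min}$, and $C$ may change between lines. Put $\rho=1-e^{-\lambda}\in[\lambda/2,\lambda]$. We take $A$ so large that $n\ge40$ and each of the finitely many exponentially small error terms below is at most $\rho$.

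An arm of mean $\mu$ succeeds in its trial with a probability $g(\mu)\in(0,1)$ that is continuous and strictly increasing in $\mu$. By compactness there is $\kappa>0$ such that each trial fails with probability at least $\kappa$, and the better arm's success probability exceeds the other's by at least $\kappa$.

Cut time between rounds $t$ and $t+1$ whenever $\Pi(t)>\Pi(t-1)$, and call the pieces *epochs*. Their lengths are independent, with $\mathbb P(\ell\ge s)=(1-\rho)^{s-1}$ for $s\ge1$.

To study an epoch, condition on everything before its first round and *prolong* it, by running the algorithm forever with that epoch's means. Successive rewards of each arm are read from an i.i.d. sequence, its *tape*. The actual epoch consists of the first $\ell$ rounds, where $\ell$ is independent of the prolonged run.

**Definition 1.** *An arm is* scarce *at $s$ if it is played fewer than $2n$ times in the first $s$ rounds of the prolonged epoch.*

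Let $\pi_j(s)$ be the probability of playing $j$ next, given these $s$ rounds. An arm is played at most $2n$ times while scarce, so

$$
\mathbb E\sum_{s\ge0}\pi_j(s)\,\mathbf 1\{j\text{ is scarce at }s\}\le2n. \tag{7}
$$

This inequality controls both the number of resets and the chance of missing a change.

**Lemma 3.** *Given the history before an epoch, its number $K$ of resets satisfies $\mathbb EK\le9n$.*

*Proof.* A reset in round $s$ makes $\pi_1(s)=\pi_2(s)=1/2$. By (7), the expected number of resets at which some arm is scarce is at most $8n$.

At any other reset in round $s$, both windows lie among the first $s$ entries of one tape. So one of at most $2s$ possible windows has an ECDF more than $t_{ref}/2$ from its true distribution function.

For $n$ i.i.d. samples, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] states that $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2nx^2}$. The expected number of these other resets is therefore at most

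$$
\sum_{s\ge1}(1-\rho)^{s-1}\,4s\,e^{-nt_{ref}^2/2}=4\rho^{-2}e^{-nt_{ref}^2/2}\le1 .\qquad∎
$$

The record of a scarce arm may be too old or too short to reveal a change. The next lemma, a standard change of measure with Hölder's inequality, will show that a change is unlikely to bring such an arm into play quickly.

**Lemma 4.** *Let $\theta\sim\mathrm{Beta}(\alpha,\beta)$ and $\theta'\sim\mathrm{Beta}(\alpha+u,\beta+v)$, where $\beta\ge n^3$, $u\ge0$ and $0\le v\le n$. For any $Y$ independent of them,*

$$
\mathbb P(\theta'<Y)\le5\big(\mathbb P(\theta<Y)+e^{-n}\big).
$$

*Proof.* The Beta law increases stochastically in its first parameter and decreases in its second, so we may take $u=0$ and $v=n$. The density ratio is then $w=(1-\theta)^n/\mathbb E(1-\theta)^n$. With $m=\beta/(\alpha+\beta)$,

$$
m^k\le\mathbb E(1-\theta)^k=\prod_{i=0}^{k-1}\frac{\beta+i}{\alpha+\beta+i}\le m^ke^{k^2/(2\beta)}.
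$$

Taking $k=n$ and $k=n^2$ gives $(\mathbb Ew^n)^{1/n}\le\sqrt e$. For $x=\mathbb P(\theta<Y)$, Hölder's inequality yields

$$
\mathbb P(\theta'<Y)=\mathbb E[w\mathbf 1\{\theta<Y\}]\le\sqrt e\,x^{1-1/n}\le e^{3/2}\max(x,e^{-n}).\qquad∎
$$

Call an epoch *missed* if its prolonged run has no reset in the first $n$ rounds.

**Lemma 5.** *Given the history before an epoch, the following epoch is missed with probability at most $C\rho\,n(T_N+n^3)$.*

*Proof.* Call the two epochs old and new, and let $\ell$ and $K$ refer to the old one. The cut between them contains exactly one arrival with probability $\lambda e^{-\lambda}/\rho\ge1-\rho$, independently of the old epoch. At a cost of $\rho$, condition on this.

Put $H=M+\lceil6n^3/\kappa\rceil$, and let $z_j$ be the midpoint of the old and new means of arm $j$. We exclude five events.

*$E_1$: either $\ell<H$, or one of the last $H$ old rounds has a reset.* We have $\mathbb P(s\le\ell<s+H)\le\rho H\,\mathbb P(\ell\ge s)$. Summing over the reset times $s$ of the prolonged old epoch gives

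$$
\mathbb P(E_1)\le\rho H(1+\mathbb EK)\le10\rho Hn .
$$

*$E_2$: $\ell\ge H$, and the last $H$ old rounds contain fewer than $3n^3$ failed trials.* Given $\ell$, the number of failures dominates $\mathrm{Bin}(H,\kappa)$. Chernoff's bound gives $\mathbb P(E_2)\le e^{-3n^3/4}$.

Outside $E_1\cup E_2$, the detector is active at the cut. Also, if an arm is scarce at $\ell$, then the other arm has $\beta\ge3n^3-2n\ge n^3$.

*$E_3$: neither $E_1$ nor $E_2$ occurs, and an arm $j$ scarce at $\ell$ is played in the first $n$ new rounds, before any new reset.* Until its first such play, the posterior of $j$ is unchanged and the other arm receives at most $n$ updates. By Lemma 4, this first play falls in any given round with conditional probability at most $5(\pi_j(\ell)+e^{-n})$. Since $\mathbb P(\ell=s)\le\rho$, summing over rounds and arms and using (7) gives

$$
\mathbb P(E_3)\le20n^2\rho+10ne^{-n}.
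$$

*$E_4$: the leader is played in fewer than $n/4$ of the first $n$ new rounds.* By (4), this count dominates $\mathrm{Bin}(n,1/e)$. Hoeffding's inequality gives $\mathbb P(E_4)\le e^{-n/40}$.

*$E_5$: for some arm $j$, some string of at most $n$ consecutive tape entries has a number of entries below $z_j$ that differs from its expectation by more than $nd/100$.* Here we consider only the first $\ell$ entries of each old tape and the first $n$ of each new tape. There are at most $2n(\ell+n)$ such strings, so Hoeffding's inequality gives

$$
\mathbb P(E_5)\le4n(\rho^{-1}+n)e^{-nd^2/5000}.
$$

These probabilities sum to at most $C\rho\,n(T_N+n^3)$.

Suppose that none of the five events occurs and the new epoch is missed. Outside $E_4$, some arm $j$ is played as leader at least $n/8$ times in the first $n$ new rounds. Outside $E_3$, it has at least $2n$ rewards from the old epoch.

Consider the test just before the last of these plays. It is applied to $j$. The test window contains $k\ge n/8-1\ge n/10$ new rewards and $n-k$ old ones, while the estimate window contains only old rewards. Outside $E_5$, the two ECDFs differ at $z_j$ by at least

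$$
\frac{kd}{n}-\frac{3d}{100}\ge\frac{7d}{100}>t_{ref}.
$$

The test therefore causes a reset, a contradiction. ∎

For the stationary stretches we use [3, Theorem 1]. On two Bernoulli arms with gap $\delta$, TS with uniform priors makes $O(\delta^{-2}\ln s+\delta^{-4})$ sub-optimal plays in expectation over $s$ rounds. For $\delta\ge\kappa$, this is at most $C\ln(2+s)$.

**Theorem 2.** *Let $\lambda\le1/2$. Under (5) and (6), for every $T_N\ge2$ and every $T$, `TS-KS` satisfies*

$$
\mathbb E[\mathcal R(T)]\le C\,n(T_N+n^3)(1+\lambda T).
$$

*In particular, the choice $n=\lceil A\ln(1/\lambda)\rceil$ and $T_N=2N$ gives*

$$
\mathbb E[\mathcal R(T)]\le C(1+\lambda T)\ln^4(1/\lambda). \tag{8}
$$

*Proof.* After a reset, the algorithm agrees with a fresh run of stationary TS until the next reset or the end of the epoch. The time left in the epoch is independent of that run and has mean at most $1/\rho$. By [3] and Jensen's inequality, this stretch costs at most $C\ln(2+1/\rho)\le Cn$ in expectation.

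By Lemma 3, all rounds after an epoch's first reset therefore cost at most $Cn^2$ in expectation. The same bound covers the whole initial epoch, counting the start as one more reset.

In a later epoch of length $\ell$, the rounds up to the first reset (all its rounds, if there is none) cost at most

$$
D\big(n+\ell\,\mathbf 1\{\text{the epoch is missed}\}\big).
$$

The length has mean $1/\rho$ and is independent of whether the epoch is missed. By Lemma 5, the expected regret of epoch $l$, given the history before epoch $l-1$, is at most $V=Cn(T_N+n^3)$.

Epoch $l\ge1$ contributes to $\mathcal R(T)$ only if epoch $l-1$ begins by round $T$, an event determined by that history. The expected number of epochs beginning by round $T$ is $1+\rho(T-1)$. Adding the initial epoch gives $\mathbb E[\mathcal R(T)]\le V(2+\lambda T)$. ∎

With the tuning of (8), the correct counterpart of (2) is

$$
\lim_{\lambda\to0}\ \limsup_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{T}=0 .
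$$

Statement (2) itself holds if the rate varies with the horizon so that $1/T\le\lambda\to0$.

## V. Case Study: Two Arms That Swap

The term $\lambda T$ in (8) cannot be removed by a better algorithm. Let the two means differ by $\Delta\ge\max(\Delta_\mu,\Delta_{\min})$, and let them be exchanged at every arrival.

**Proposition 1.** *In this environment, every policy satisfies*

$$
\mathbb E[\mathcal R(T)]\ge\tfrac12\Delta\,(1-e^{-2\lambda})(T-1).
$$

*Proof.* For $t\ge2$, the best arm changes between rounds $t-1$ and $t$ exactly when $(t-2,t-1]$ contains an odd number of arrivals. This has probability $\gamma=(1-e^{-2\lambda})/2\le1/2$, independently of the earlier arrivals and the action in round $t$. Given these, the action is sub-optimal with probability $\gamma$ or $1-\gamma$, and hence at least $\gamma$. ∎

Thus the long-run average regret in (8) is optimal up to a factor $O(\ln^4(1/\lambda))$.

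## VI. Conclusions and Future Work

The inequality in the theorem of [1] holds exactly when $\lambda_A(T_N+n_T)\le1$, and there it follows from reading the Gamma ratio as a tail probability. The accompanying claim of sub-linear regret is false. When every change moves both arms and the windows grow like $\ln(1/\lambda)$, `TS-KS` does attain a long-run average regret of $O(\lambda\ln^4(1/\lambda))$. We have not tried to optimize the exponent four. Its best value, and an extension to more arms, remain to be determined.
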